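# On the Generalization of Score-Based Models for Mixtures of Boltzmann Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li, Zhang and Bian asked how score-based generative models generalize on targets with distant modes, such as Gaussian mixtures and Boltzmann distributions. They analyzed two Gaussians on the line. This paper treats mixtures of $k$ Boltzmann distributions on $\mathbb R^d$ whose energies are polynomials of degree $r$. We show that such mixtures can be learned to KL error $\varepsilon$ with $(dB/\varepsilon)^{\mathrm{poly}(k,r)}$ samples and operations, where $B$ bounds the coefficients and the tails. No separation, minimum weight, convexity or mixing condition is required, and no partition function is computed. The method is early-stopped gradient flow on a convex, higher-order version of score matching. Fine-tuning with the denoising objective then gives a diffusion model with generalization gap $\widetilde O(n^{-1/2})$. For local interactions, $O(\log d)$ samples recover all the energies. In total variation, the cost of learning does not depend on the distances between the components.

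## 1 Introduction

Score-based generative models learn the gradient of a log-density and use it to drive a sampler. Li, Li, Zhang and Bian [1] studied their generalization along the training dynamics, with two questions in view. Can training avoid the curse of dimensionality? How much does the distance between modes, or *modes shift*, hurt?

Their bounds contain kernel norms and approximation errors whose dependence on the dimension is not quantified. Their multimodal theorem concerns two univariate Gaussians and degrades polynomially with the distance between them. They name the Boltzmann distributions of physical systems among the targets that a theory should cover.

We study the class that contains both kinds of target:
$$p=\sum_{j=1}^k w_j\nu_j,\qquad \nu_j=e^{-U_j}/Z_j,\qquad U_j\text{ a polynomial of degree at most }r. \tag{1}$$
Degree two gives Gaussian mixtures. Degree four already includes mixtures of $\phi^4$ lattice fields and soft-spin glasses, where a single component can have exponentially many modes. The two standard approaches do not reach this class.

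- Score matching is convex when $k=1$, because the score is linear in the coefficients of the energy [2, 3]. The score of a mixture is a softmax average of the component scores, and convexity is lost.
- Moment methods for Gaussians use closed-form moments and the fact that projections remain Gaussian. Both properties fail at degree four.

Our starting point is that, along every direction, $p$ satisfies a *linear* differential equation of order at most $k$ with polynomial coefficients. Fitting such an equation is a least-squares problem, and the component scores are the roots of its Riccati equation. The main work is to make this stable when components are arbitrarily close or arbitrarily light. The results are as follows.

- **Polynomial-time generalization (Theorem 1).** The class (1) is learnable in KL divergence in polynomial time for all fixed $k$ and $r$. To our knowledge, this was not known even for $k=2$ and $r=4$.
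- **A universal rate (Theorem 2).** Convex training on the denoising loss then gives the rate $\widetilde O(n^{-1/2})$, with a constant polynomial in $d$.
- **Logarithmic sample size (Theorem 3).** For local interactions, $O(\log d)$ samples determine every coefficient of every component of non-negligible weight.
- **No cost for modes shift (Theorem 4).** The components may be translated arbitrarily far apart.

Section 2 reviews earlier work. Section 3 gives the formulation and the results, and Section 4 gives an illustration and the limitations. All proofs are in Appendix A.

## 2 Related Work

- **Generalization.** Minimax rates for smooth densities [4] and analyses of training in the kernel regime [5] have exponents that deteriorate with $d$. Cole and Lu [6] obtain a dimension-free exponent for empirical risk minimization, without a running-time bound. Latourelle-Vigeant et al. [7] describe lazy training in high dimension.
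- **Separated modes.** Ordinary score matching loses statistical efficiency as modes separate [8], while denoising remains sensitive to the mixture weights [9, 10]. Koehler, Lee and Vuong [11] sample multimodal laws once a score has been learned. These works do not give an efficient way to learn (1).
- **Efficient learning.** Gaussian mixtures are learnable in polynomial time for fixed $k$ [12, 13], and diffusion-based algorithms appear in [14, 15]. Chen and Kalavasis [16] recently obtained time $d^{\mathrm{poly}(1/w_{\min})\log(1/\varepsilon)}$ for general Gaussians. The "polynomial families" of [13] require moments that are polynomial in the parameters, which excludes general quartic energies. Single polynomial energies [3] and single graphical models [17, 18] are efficiently learnable. The algorithm of [19] for mixtures of discrete graphical models needs rank and graph-separation assumptions.
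- **Techniques.** Recovering a differential equation from exact moments is studied in [20, 21]. Liu and Moitra [22] remove Gaussian components with differential operators, and refine rough estimates with polynomial factors. Our reconstruction of polynomials from lists of values adapts ideas from list decoding [23, 24]. The positive semidefinite model in Theorem 2, its square-root approximation and its stabilizing terms follow [16]. The new technical ingredients are Propositions 4 and 5.

## 3 Formulation and Results

### 3.1 Problem Formulation

**Targets.** For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients, and let $\|P\|_\infty$ be their maximum. Energies are normalized by $U(0)=0$. Integrability forces an even degree, so we take $r\ge2$ even.

**Definition.** For $B\ge2$, a density $\nu=e^{-U}/Z$ with $\deg U\le r$ is *$B$-regular* if, for every coordinate $i$,
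$$\|\partial_iU\|\le B,\qquad \mathbb E_\nu\, e^{|x_i|/B}\le2 .$$

The learner knows $k$, $r$ and $B$, and receives two independent samples of size $n$ from $p$. Running time counts operations on real numbers.

**Forward perturbation and reverse sampling.** We use the process $x(t)=x(0)+W_t$ and write $q_t=q*\mathcal N(0,tI)$. The prior is $\pi=\mathcal N(0,TI)$. Let $q^{\rm gen}$ be the law obtained by running the reverse SDE from $\pi$ with the scores $\nabla\log q_t$. The chain rule for the pair $(x(0),x(T))$ gives
$$D_{\rm KL}(p\|q^{\rm gen})\le D_{\rm KL}(p\|q)+D_{\rm KL}(p_T\|\pi). \tag{2}$$
For regular components, the last term is at most $2dB^2/T$.

**Loss objectives.** Fix a direction $v\ne0$ and write $\partial=v\cdot\nabla$. For an operator $L=\sum_l a_l\partial^l$ with polynomial coefficients, set
$$\|L\|=\sum_l\|a_l\|,\qquad L^*g=\sum_l(-\partial)^l(a_lg),\qquad L[u]=\sum_la_l\,(\partial+u)^l1 .$$
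If $u_j=-\partial U_j$ is the directional score of $\nu_j$, then $L\nu_j=L[u_j]\,\nu_j$.

The *model space* consists of the operators of order at most $k$ whose coefficients have degree at most $k^2r$. Let $\widehat{\mathbb E}$ be the linear functional that sends each monomial to its median-of-means estimate on the first sample. The *annihilator matching* loss is the convex quadratic
$$\widehat{\mathcal L}_v(L)=\frac12\sum_{|\alpha|\le M}\big(\widehat{\mathbb E}[L^*x^\alpha]\big)^2,\qquad M=8k^4r. \tag{3}$$
For $L=\partial-a$, the equations $\mathbb E[L^*g]=0$ are the normal equations of ordinary score matching.

On the second sample we also use the denoising loss with likelihood weighting [25]:
$$\widehat{\mathcal L}_{\rm DSM}(q)=\frac1{2n}\sum_{i=1}^n\int_0^\infty\Big(\mathbb E\big|\nabla\log q_t(x_i+W_t)+W_t/t\big|^2-\frac{d}{t(1+t)}\Big)dt. \tag{4}$$
The subtracted term does not depend on $q$. It makes the improper integral converge at $0$.

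**Training.** For each $v$ in an explicit finite set, we run gradient flow on (3) for time $\tau$, starting from each basis operator $x^\alpha\partial^l$. We then find the approximate common roots $u$ of $L[u]=0$ and assemble them into energies. Gradient descent with a small step can replace the flow.

### 3.2 Main Results

Throughout, $C$ is an absolute constant and $\varepsilon,\delta\in(0,1/2)$.

#### 3.2.1 Generalization without the Curse of Dimensionality

**Theorem 1.** *Let $p$ be any mixture of $k$ $B$-regular densities, and put $N=(dB/\varepsilon\delta)^{(kr)^C}$. Suppose that $N\le\tau\le n/N$. With probability at least $1-\delta$, the algorithm uses $\mathrm{poly}(N,n)$ operations and outputs the weights and energies of a mixture $\hat p$ of at most $k+1$ Boltzmann densities of degree at most $r$, such that*
$$D_{\rm KL}(p\|\hat p)\le\varepsilon .$$
*One component is an auxiliary standard Gaussian. Removing it leaves a mixture of at most $k$ components within total variation $\varepsilon$ of $p$.*

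Equivalently, whenever the right side is below $1/2$,
$$D_{\rm KL}(p\|\hat p)\le\frac{dB}{\delta}\Big(\frac1\tau+\frac\tau n\Big)^{1/(kr)^C}.$$

**Proof sketch.**

1. If two groups of components are $\eta$ apart, an operator of size $\eta^{-\mathrm{poly}(k,r)}$ removes one group and multiplies the other by a common polynomial. Degeneracies inside the groups do not affect this bound.
2. Consequently, an operator with small loss nearly annihilates every heavy component.
3. Early stopping preserves the exact annihilator of $p$, which excludes false roots.
4. Roots found on lines are glued into energies. The operators of step 1 then yield the weights.

**Discussion on error bounds.** The exponent must grow with both $k$ and $r$. One energy has $\binom{d+r}{r}-1$ coefficients. Already for Gaussians, statistical query algorithms have complexity $d^{\Omega(k)}$ when $d\ge\mathrm{poly}(k)$ [26], and recovering the components takes $\varepsilon^{-\Omega(k)}$ samples [27]. The last obstruction does not apply to the density itself, as the next result shows.

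**Theorem 2.** *Let $p$ be as in Theorem 1 and let $n\ge3$. In time $(dB/\delta)^{(kr)^C}\mathrm{poly}(n)$, one can compute frozen energies that define a convex family of densities $q_A$ on which (4) is convex. Let $A(\tau)$ be the projected gradient flow of (4). With probability at least $1-\delta$, for all $\tau>0$,*
$$D_{\rm KL}\big(p\,\|\,q_{A(\tau)}^{\rm gen}\big)\le\Big(\frac{dB}\delta\Big)^{(kr)^C}\,\frac{\log^{r+1}n}{\sqrt n}+\frac1\tau+D_{\rm KL}(p_T\|\pi).$$

Theorem 2 of [1] covers $d=1$ and $k=r=2$, with rate $n^{-2/5}$. The bound above concerns a different model, covers the whole class (1), and has no hidden norm or approximation term.

The dependence on $d$ becomes logarithmic when interactions are local.

**Theorem 3.** *Suppose in addition that every $\partial_iU_j$ depends on at most $\Delta$ coordinates. The interaction graphs are unknown and may differ between components. Let $w\in(0,1]$ and*
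$$n\ge(\Delta B/\varepsilon)^{(kr)^C}\,w^{-2}\log(2d/\delta).$$
*In time $n(dB/\varepsilon)^{O_{k,r,\Delta}(1)}$, one can compute at most $k$ polynomials with the following properties, with probability at least $1-\delta$. Each output is within $\varepsilon$ of some $U_j$ in $\|\cdot\|_\infty$. Each $U_j$ with $w_j\ge w$ is within $\varepsilon$ of some output.*

#### 3.2.2 Generalization under Modes Shift

**Theorem 4.** *Suppose only that each $\nu_j(a_j+\cdot)$ is $B$-regular, for arbitrary unknown centers $a_j\in\mathbb R^d$. With $(dB/\varepsilon\delta)^{(kr)^C}$ samples and operations, and with probability at least $1-\delta$:*

*(a) One can output a mixture of the form (1) within total variation $\varepsilon$ of $p$.*

*(b) If each $\nu_j$ has Poincaré constant at most $B$, one can also generate a sample whose law is within total variation $\varepsilon$ of $p$. The sampler draws a learned component and runs Langevin dynamics with its learned score.*

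Neither bound involves the centers, and the Poincaré constant of $p$ itself may be arbitrarily large.

## 4 Illustration and Discussion

Consider the target $w_-\mathcal N(-\mu,1)+w_+\mathcal N(\mu,1)$ of [1]. Its score has a transition that sharpens as $\mu$ grows. Its annihilator is simply $L=(\partial+x)^2-\mu^2$, and
$$L[u]=u'+1+(u+x)^2-\mu^2$$
vanishes at the two component scores $u=-x\pm\mu$. The operator $\Pi=(\partial+x+\mu)/(2\mu)$ removes the left component and fixes the right one. Hence $w_+=\mathbb E_p[\Pi^*1]$, and no sample from the gap between the modes is needed.

The results have the following limitations.

- They concern a specific training procedure and polynomial energies. They do not describe standard neural network training.
- The exponents are not optimized, and no experiments are reported.
- Like [1], Theorem 2 assumes exact gradient flow and an exact reverse SDE. Evaluating its model requires integrals against known Boltzmann densities, and we do not claim that this is efficient in general.
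- Efficient sampling needs some hypothesis such as the one in Theorem 4(b), since a single known quartic energy can encode MAX-CUT.

## 5 Conclusion

For mixtures of a bounded number of polynomial Boltzmann distributions, neither the dimension nor the distance between components obstructs efficient learning. Replacing the first-order equation behind score matching by one of order $k$ restores convexity. It remains open whether the exponent can be reduced to $O(kr)$, and whether the method extends to discrete spins or continuous latent variables.

## Appendix A. Technical Results and Proofs

**Conventions.** The letter $m$ denotes a positive integer at most $(kr)^C$. The letter $K$ denotes a number in $[1,(d_0B)^m]$, where $d_0$ bounds the number of coordinates on which the polynomials under discussion depend. In hypotheses, $m$ and $K$ are any fixed quantities of this kind. In conclusions and parameter choices, they are sufficiently large ones, determined by those that precede them.

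All polynomials have degree at most $m$, all operators have order at most $m$, and all directions satisfy $0<|v|_1\le K$. In the proofs of Theorems 1, 2 and 4, we take $d_0=d$ and replace $B$ by $B/\delta$, so that $1/\delta\le K$.

We have $\|PQ\|\le\|P\|\|Q\|$ and $\|L^*P\|\le K\|L\|\|P\|$. If $\|u\|,\|\tilde u\|\le K$, then
$$\|L[u]\|\le K\|L\|,\qquad \|L[u]-L[\tilde u]\|\le K\|L\|\,\|u-\tilde u\|. \tag{5}$$
For regular $\nu$, Hölder's inequality gives $\mathbb E_\nu|P|\le B^m\|P\|$. All polynomial multiples of $\nu$ and their derivatives are therefore integrable, so integration by parts has no boundary terms.

By the standard median-of-means bound and a union bound over monomials, with probability at least $1-\delta/4$,
$$|\widehat{\mathbb E}P-\mathbb E_pP|\le\xi\|P\|\quad\text{whenever }\deg P\le9k^4r,\qquad \xi=B^m\sqrt{\log(2d/\delta)/n}. \tag{6}$$
This requires $n\ge m\log(2d/\delta)$, which holds wherever (6) is used.

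### A.1 Polynomial inequalities

**Lemma 1.** *If $\nu$ is $B$-regular and $\gamma\in(0,1)$, then $\nu\big(|P|<\gamma^m\|P\|/K\big)\le\gamma$. Consequently,*
$$\mathbb E_\nu P^2\ge\|P\|^2/K,\qquad \|PQ\|\ge\|P\|\|Q\|/K. \tag{7}$$

*Proof.* On almost every line parallel to $e_i$, the supremum of $\nu$ is at most $\int|\partial_i\nu|\,dx_i$. Moreover, $\int|\partial_i\nu|\,dx=\mathbb E_\nu|\partial_iU|\le K$. Hence a set whose sections by these lines have length at most $\ell$ has measure at most $K\ell$.

Let $Q$ be a polynomial. On such a line, either $Q$ vanishes identically, or $\partial_iQ/Q=\sum_z(x_i-z)^{-1}$, summed over its complex roots. So the sections of $\{|\partial_iQ|>\Lambda|Q|\}$ have length at most $2m^2/\Lambda$.

Apply this with $\Lambda=K/\gamma$ to every partial derivative of $P$ and every variable of $P$, and use the tail bound. With probability at least $1-\gamma$, we have $|\partial^\alpha P(x)|\le\Lambda^{|\alpha|}|P(x)|$ for all multi-indices $\alpha$, and every variable of $P$ has size at most $K/\gamma$. Taylor expansion at such a point gives $\|P\|\le K\gamma^{-m}|P(x)|$.

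Taking $\gamma=1/2$ proves the first part of (7). For the second, use the standard Gaussian, which is $2$-regular. It provides a point whose relevant coordinates are at most $K$ in size, with $|P(x)|\ge\|P\|/K$ and $|Q(x)|\ge\|Q\|/K$. At this point, $|P(x)Q(x)|\le K\|PQ\|$. ∎

**Lemma 2.** *If $\|u\|\ge\eta$ and $\eta\in(0,1]$, then*
$$\|P\,\partial Q-Q\,\partial P+uPQ\|\ge\eta^m\|P\|\|Q\|/K .$$

*Proof.* For $R\ge1$, let $\|P\|_R=\|P(R\,\cdot)\|$. Then $\|P\|\le\|P\|_R\le R^m\|P\|$. By (7) and direct differentiation,
$$\|uPQ\|_R\ge\frac{\eta}{K_1}\|P\|_R\|Q\|_R,\qquad \|P\,\partial Q-Q\,\partial P\|_R\le\frac{K_2}{R}\|P\|_R\|Q\|_R,$$
where $K_1,K_2$ do not depend on $R$. Take $R=2K_1K_2/\eta$ and return to the norm $\|\cdot\|$. ∎

### A.2 Separating the components

Let $f_i=P_ie^{-U_i}$ be at most $k+1$ functions, with $P_i$ and $U_i$ polynomials, and let $u_i=-\partial U_i$. Write $\mathrm{Wr}$ for the Wronskian with respect to $\partial$. For an ordered list $I$ of indices, put $\Sigma_I=\sum_{i\in I}U_i$ and
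$$\omega_I=e^{\Sigma_I}\,\mathrm{Wr}(f_I),\qquad L_Ig=e^{\Sigma_I}\,\mathrm{Wr}(f_I,g).$$
Thus $\omega_\emptyset=1$, $L_\emptyset$ is the identity, and $L_If_j=\omega_{Ij}e^{-U_j}$. Both $\omega_I$ and the coefficients of $L_I$ are determinants in the polynomials $(\partial+u_i)^lP_i$.

We use $\mathrm{Wr}(hg_1,\dots,hg_b)=h^b\,\mathrm{Wr}(g_1,\dots,g_b)$ and Sylvester's identity for Wronskians [28]:
$$\mathrm{Wr}\big(\mathrm{Wr}(f_I,g_1),\dots,\mathrm{Wr}(f_I,g_b)\big)=\mathrm{Wr}(f_I)^{b-1}\,\mathrm{Wr}(f_I,g_1,\dots,g_b). \tag{8}$$
The case $b=2$ gives
$$\omega_I\,L_{Ii}=\big(\omega_{Ii}\,\partial-(\partial\omega_{Ii})-u_i\omega_{Ii}\big)L_I, \tag{9}$$
$$\omega_I\,\omega_{Iij}=\omega_{Ii}\,\partial\omega_{Ij}-\omega_{Ij}\,\partial\omega_{Ii}+(u_j-u_i)\,\omega_{Ii}\,\omega_{Ij}. \tag{10}$$

Call $I$ a *chain* if $\omega_{I'}\not\equiv0$ for every initial segment $I'$ of $I$. If a chain cannot be extended within a set of indices, then $L_If_j=0$ for every $j$ in that set.

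**Lemma 3.** *(i) If $\|u_i\|\le K$ for all $i$, then every chain satisfies $\|L_I\|\le K\|\omega_I\|$.*

*(ii) Let $I,J$ be disjoint chains and let $\eta\in(0,1]$. If $\|u_i-u_j\|\ge\eta$ for all $i\in I$ and $j\in J$, then $\|\omega_{IJ}\|\ge\eta^m\|\omega_I\|\|\omega_J\|/K$.*

*Proof.* By (9) and (7), appending one index multiplies $\|L_I\|/\|\omega_I\|$ by at most $K$. There are at most $k+1$ steps, which proves (i).

For (ii), let $n_{a,b}$ be the norm of $\omega$ for the first $a$ indices of $I$ together with the first $b$ indices of $J$. Reordering indices only changes a sign. So (10) and Lemma 2 give
$$n_{a-1,b-1}\,n_{a,b}\ge(\eta^m/K)\,n_{a,b-1}\,n_{a-1,b}.$$
The numbers $n_{a,0}$ and $n_{0,b}$ are positive, so all $n_{a,b}$ are positive by induction. The product of these $|I||J|$ inequalities telescopes to the claim. ∎

**Proposition 4 (separating operator).** *Consider at most $k$ functions $f_i$ with $\|u_i\|\le K$, and let $\eta\in(0,1]$. Let $\mathcal C$ be a set of indices such that $\|u_i-u_j\|\ge\eta$ whenever $i\in\mathcal C$ and $j\notin\mathcal C$. Then there are an operator $\Pi$ and a polynomial $\rho$ such that*
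$$\|\rho\|=1,\qquad\|\Pi\|\le K\eta^{-m},\qquad \Pi f_i=\rho f_i\,\mathbf 1_{i\in\mathcal C}.$$
*They involve only the variables of the $P_i$ and $u_i$, and can be computed in $K$ operations. If every $\deg P_i\le2k^2r$ and every $\deg u_i<r$, then $\rho$ and the coefficients of $\Pi$ have degree at most $3k^4r$.*

*Proof.* Choose maximal chains $I$ in $\mathcal C$ and $J$ in its complement, of lengths $a$ and $b$. If $a=0$, take $\Pi=0$ and $\rho=1$. If $b=0$, take $\Pi=\rho=1$.

Otherwise, put $\bar L_I=L_I/\|\omega_I\|$ and $\bar L_J=L_J/\|\omega_J\|$. Let $\mathcal M$ be the square matrix whose rows are the coefficients, in the basis $1,\partial,\dots,\partial^{a+b-1}$, of
$$\partial^l\bar L_I\quad(0\le l<b),\qquad \partial^l\bar L_J\quad(0\le l<a).$$
Its entries have norm at most $K$ by Lemma 3(i).

Multiply $\mathcal M$ by the Wronskian matrix of $(f_I,f_J)$. The product has only two nonzero blocks, which are the Wronskian matrices of $\bar L_If_J$ and of $\bar L_Jf_I$. By (8), the first has determinant $\omega_I^{b-1}\omega_{IJ}e^{-\Sigma_J}/\|\omega_I\|^b$, and the second is symmetric to it. Since $\omega_{IJ}\not\equiv0$ by Lemma 3(ii),
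$$\det\mathcal M=\pm\frac{\omega_I^{\,b-1}\,\omega_J^{\,a-1}\,\omega_{IJ}}{\|\omega_I\|^b\,\|\omega_J\|^a}.$$
Now (7) and Lemma 3(ii) give $\|\det\mathcal M\|\ge\eta^m/K$.

The first row of the adjugate of $\mathcal M$ gives an operator identity
$$\det\mathcal M=A\bar L_I+A'\bar L_J,\qquad \|A\|,\|A'\|\le K.$$
Here $\bar L_I$ annihilates every $f_i$ with $i\in\mathcal C$, and $\bar L_J$ annihilates the others. Take $\Pi=A'\bar L_J/\|\det\mathcal M\|$ and $\rho=\det\mathcal M/\|\det\mathcal M\|$.

For the degree bound, note that $\mathcal M$ has size at most $k$ and entries of degree at most $k(2k^2r+kr)\le3k^3r$. ∎

We now return to the mixture (1), with $u_j=-\partial U_j$.

**Proposition 5 (small loss implies small residuals).** *Let $L$ be in the model space with $\|L\|\le K$. Let $w_j>0$ and $\beta\in(0,1]$. If $|\int x^\alpha Lp|\le\beta w_j$ for all $|\alpha|\le M$, then $\|L[u_j]\|\le K\beta^{1/m}$.*

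*Proof.* Put $P_i=L[u_i]$, so that $\deg P_i\le2k^2r$ and $Lp=\sum_iw_iP_i\nu_i$. Fix $\eta\in(0,1]$. Join two indices if $\|u_i-u_{i'}\|<\eta$, and let $\mathcal C$ be the connected class of $j$. By (5), $\|P_i-P_j\|\le K\eta$ for $i\in\mathcal C$.

Proposition 4 gives $\Pi Lp=\rho\sum_{i\in\mathcal C}w_iP_i\nu_i$. Integrate this against $\rho P_j$. Since $\Pi^*(\rho P_j)$ has degree at most $M$,
$$\sum_{i\in\mathcal C}w_i\,\mathbb E_{\nu_i}[\rho^2P_jP_i]=\int\Pi^*(\rho P_j)\,Lp\ \le\ K\eta^{-m}\|P_j\|\,\beta w_j .$$
By (7), each expectation on the left is at least $\|P_j\|^2/K_1-K_2\eta\|P_j\|$.

If $\|P_j\|\ge2K_1K_2\eta$, then all terms are nonnegative, and the term $i=j$ is at least $w_j\|P_j\|^2/(2K_1)$. In either case,
$$\|P_j\|\le K\eta+K\eta^{-m}\beta .$$
Take $\eta=\beta^{1/(m+1)}$. ∎

### A.3 Recovering the energies

Fix a set of *heavy* indices. A finite set is an *$\eta$-list* for objects $y_1,\dots,y_k$ if each of its elements is within $\eta$ of some $y_j$, and each heavy $y_j$ is within $\eta$ of one of its elements.

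**Lemma 6 (gluing).** *There is an explicit set $\mathcal Q$ of at most $(2d)^m$ points, each with at most $m$ nonzero coordinates of size at most $2^m$, with the following property. Let $F_1,\dots,F_k$ be polynomials of degree at most $r$. Suppose we are given an $\eta$-list $S(v)$ for the values $F_j(v)$ at every $v\in\mathcal Q$. Then we can compute a $2^m\eta$-list for the $F_j$ in $\|\cdot\|_\infty$, of size at most $k$, in time $(2d+\max_v|S(v)|)^m$.*

*Proof.* We first construct a set $V$ such that, for any $k^2$ polynomials $G_i$ of degree at most $r$, some $v\in V$ satisfies
$$|G_i(v)|\ge2^{-m}\|G_i\|_\infty\quad\text{for all }i. \tag{11}$$
For each $i$, keep the variables of one monomial of $G_i$ with largest coefficient. Set all other variables to zero, so that at most $k^2r$ remain. Lemma 1, applied to the standard Gaussian in these variables, gives a point of size at most $2^m$ at which each restricted polynomial is at least $2^{-m}$ times its norm. Rounding to a sufficiently fine grid, of mesh $2^{-m}$, loses at most a factor of two. Let $V$ consist of all such sparse grid points.

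Let $\mathcal Z=\{z\in\mathbb N^d:|z|_1\le r\}$. By Newton's interpolation formula, the coefficient of $x^\alpha$ in a polynomial of degree at most $r$ is a linear combination of its values at the points of $\mathcal Z$ supported in $\operatorname{supp}\alpha$. The weights in this combination have total size at most $2^m$. Let $\mathcal Q$ contain $kr+1$ equally spaced nodes on each segment from a point of $V$ to a point of $\mathcal Z$.

*Candidates.* Fix $v_0\in V$ and $y_0\in S(v_0)$. For each $z\in\mathcal Z$, seek a polynomial $g$ of degree at most $r$ on $[v_0,z]$ that is within $\eta$ of $y_0$ at $v_0$, and within $\eta$ of $S(v)$ at every node $v$. To do so, enumerate one list element per node and solve a linear program in $r+1$ variables. If every search succeeds, interpolate the values $g(z)$ to obtain a candidate $\hat F$.

Let $j$ be heavy. Choose $v_0$ satisfying (11) for the differences $F_i-F_j$, and choose $y_0$ within $\eta$ of $F_j(v_0)$. Every search succeeds, since $F_j$ is a solution. By the pigeonhole principle, any solution $g$ is within $2\eta$ of a single $F_i$ at $r+1$ nodes. It is therefore within $2^m\eta$ of $F_i$ on the whole segment. Evaluating at $v_0$ and using (11) gives $\|F_i-F_j\|_\infty\le2^m\eta$. Thus $|g(z)-F_j(z)|\le2^m\eta$ for all $z$, and $\|\hat F-F_j\|_\infty\le2^m\eta$.

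*Pruning.* Keep a candidate only if $\hat F(v)$ is within $2^m\eta$ of $S(v)$ for all $v\in V$. The candidates just described pass this test. Applying (11) to the polynomials $\hat F-F_i$ shows that every survivor is within $\eta'=2^m\eta$ of some $F_i$. A maximal subset of survivors with pairwise distances above $2\eta'$ has at most $k$ elements and is a $3\eta'$-list. ∎

**Proposition 7.** *There are $K_0$ and $m_0$, of the kinds $K$ and $m$, and an event of probability at least $1-\delta/2$ on which the following holds. Let $\zeta,w\in(0,1]$, put $N_\zeta=K_0\zeta^{-m_0}$, and suppose that*
$$N_\zeta/w^2\le\tau\le n/N_\zeta .$$
*Call $j$ heavy if $w_j\ge w$. Then training for time $\tau$ yields a $\zeta$-list for the $U_j$ in $\|\cdot\|$, of size at most $k$, in $\mathrm{poly}(N_\zeta,n)$ operations.*

*Proof.* Fix $v\in\mathcal Q\setminus\{0\}$. Take a maximal chain $I$ for the functions $e^{-U_j}$, and let $L^\circ=L_I/\|\omega_I\|$. This operator lies in the model space and annihilates $p$. By Lemma 3(i), $\|L^\circ\|\le K$.

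Draw one point $x_0\sim\mathcal N(0,I)$. By Lemma 1 and a union bound over $v$, with probability at least $1-\delta/4$,
$$|x_0|_\infty\le K,\qquad|\omega_I(x_0)|\ge\|\omega_I\|/K\quad\text{for every }v. \tag{12}$$
Almost surely, no initial segment $I'$ of these chains has $\omega_{I'}(x_0)=0$. We work on this event and on (6).

*Step 1: training.* Write (3) as $\frac12|\hat AL|_2^2$, identifying $L$ with its coefficient vector. The flow is $L_\tau=e^{-\tau\hat A^\top\hat A}L_0$. The spectral theorem gives
$$|L_\tau|_2\le|L_0|_2,\qquad|\hat AL_\tau|_2\le\frac{|L_0|_2}{\sqrt\tau},\qquad|L_\tau-L_0|_2\le\sqrt\tau\,|\hat AL_0|_2 .$$
The same inequalities hold after $\tau/h$ gradient steps of size $h=1/K\le\|\hat A\|_{\rm op}^{-2}$.

Let $\mathcal T$ be the set of trained basis operators, and put $\beta=K/\sqrt{N_\zeta}$. By (6), $|\hat AL^\circ|_2\le K/\sqrt n$. Using (6) again and the linearity of the flow, we obtain:

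- **(a)** Every $L\in\mathcal T$ has $\|L\|\le K$ and $|\int x^\alpha Lp|\le\beta w$ for all $|\alpha|\le M$.
- **(b)** $L^\circ$ is within $\beta$ of a linear combination of elements of $\mathcal T$ whose coefficients have total size at most $K$.

*Step 2: roots.* A bar denotes restriction to the line $t\mapsto x_0+tv$, on which $\partial$ becomes $d/dt$. Let $0<\theta\le\eta\le1$. Take a $\theta$-net of the univariate polynomials of degree below $r$ and norm at most $K$, a set that contains every $\bar u_j$. Accept a net point $u$ if $\|\bar L[u]\|\le K\theta$ for all $L\in\mathcal T$.

Suppose that $\beta\le(\theta/K)^m$. By (a), Proposition 5 and (5), the net point nearest to each heavy $\bar u_j$ is accepted.

Conversely, every accepted $u$ has $\|\bar L^\circ[u]\|\le K\theta$ by (b). Suppose that $\|u-\bar u_j\|\ge\eta$ for all $j$. Apply Lemma 3(ii) on the line, to the chain $I$ and the single function $e^{\int u}$. Together with (12), it gives
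$$\|\bar L^\circ[u]\|\ge\frac{\eta^m}{K}\cdot\frac{\|\bar\omega_I\|}{\|\omega_I\|}\ge\frac{\eta^m}K .$$
This is a contradiction for a sufficiently small $\theta=\eta^m/K$. So the accepted points form an $\eta$-list for the $\bar u_j$.

*Step 3: gluing.* Put $F_j(v)=U_j(x_0+v)-U_j(x_0)=-\int_0^1\bar u_j$. The numbers $-\int_0^1u$, over accepted $u$, form an $\eta$-list for the $F_j(v)$. At $v=0$ use the list $\{0\}$. Apply Lemma 6, translate back and remove constant terms. The result is a $K\eta$-list for the $U_j$.

Finally, choose in this order $\eta=\zeta/K$, then $\theta$, then $K_0$ and $m_0$. The last two are taken large enough that $\beta\le(\theta/K)^m$ and that Steps 2 and 3 cost at most $N_\zeta$. ∎

**Proof of Theorem 3.** A direction $v\in\mathcal Q$ has at most $m$ nonzero coordinates. So the $u_j$ together involve at most $d_1=m\Delta$ variables. Take $d_0=3d_1$, so that $K\le(\Delta B)^m$.

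Replace $\mathcal T$ by the set of all $L$ in the model space whose coefficients involve at most $d_1$ variables and which satisfy
$$\|L\|\le1,\qquad|\widehat{\mathbb E}[L^*x^\alpha]|\le K\xi\quad\text{for all }|\alpha|\le M .$$
By (6), this set contains $L^\circ/\|L^\circ\|$, and both (a) and (b) hold with $\beta=K\xi/w$.

Run Step 2 without restricting to a line. Use a $\theta$-net of the polynomials of degree below $r$ and norm at most $K$ that involve at most $d_1$ variables. Each application of Proposition 5 or Lemma 3 then involves at most $d_0$ variables, and (12) is not needed. For $\beta\le\eta^m/K$, the accepted points form an $\eta$-list for the $u_j$.

The numbers $-\int_0^1u(tv)\,dt$ form a $K\eta$-list for the $U_j(v)$. Lemma 6 with $\eta=\varepsilon/K$ completes the recovery. The condition on $\beta$ follows from the assumed bound on $n$.

For the running time, $\mathcal T$ is a union of at most $d^{d_1}$ polytopes, each of dimension $O_{k,r,\Delta}(1)$. The acceptance condition is convex in $L$, so it can be checked at their vertices. The numbers of vertices and of net points are both $(dB/\varepsilon)^{O_{k,r,\Delta}(1)}$. ∎

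### A.4 Generalization bounds

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $\phi$ be the standard Gaussian density. If $\|\hat U-U_j\|\le\zeta$, then the *confined* energy $\tilde U=\hat U+\zeta\langle x\rangle^r$ satisfies
$$0\le\tilde U-U_j\le2\zeta\langle x\rangle^r. \tag{13}$$
So $\tilde\nu\propto e^{-\tilde U}$ is a Boltzmann density of degree at most $r$, with all moments finite. Its partition function is at most $Z_j$, and hence $D_{\rm KL}(\nu_j\|\tilde\nu)\le K\zeta$.

**Lemma 8.** *If a density $q$ satisfies $q\ge\lambda\phi$ with $0<\lambda\le1/2$, then*
$$D_{\rm KL}(p\|q)\le K\big(\|p-q\|_1+\lambda\big)\log^r(2/\lambda).$$

*Proof.* Integration over the unit cube gives $Z_j\ge e^{-dB}$. Hence $\log(p/q)\le\log(1/\lambda)+K\langle x\rangle^r$. We use the pointwise bound
$$p\log(p/q)-p+q\le|p-q|+(p-q)_+\log(p/q).$$
On the cube $|x|_\infty\le2B\log(2d/\lambda)$, the logarithm is at most $K\log^r(2/\lambda)$. The complement has $p$-mass at most $\lambda^2$. By Cauchy–Schwarz, it contributes at most $K\lambda\log(2/\lambda)$ to the integral of the last term. ∎

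**Proof of Theorem 1.** Let $0<\zeta\le\eta$ be small. Apply Proposition 7 with $w=\zeta$, and assign each heavy $j$ to an estimate within $\zeta$ of $U_j$. Join two estimates if their distance is below $\eta$. For a connected class $\mathcal C$, let $w_{\mathcal C}$ be the total weight assigned to it. Then $\sum_{\mathcal C}w_{\mathcal C}\ge1-k\zeta$.

*Weights.* If there is only one class, give it weight one. Otherwise, choose $v\in V$ satisfying (11) for all differences $G$ of two estimates. Since $G(v)=\int_0^1(\partial G)(tv)\,dt$, we have $\|\partial G\|\ge\eta/K$ across different classes.

For each class $\mathcal C$, compute $\Pi$ and $\rho$ from Proposition 4, applied to the *estimated* functions $e^{-\hat U_i}$. Put
$$g=\frac{\rho}{\rho^2+\gamma^2},\qquad\psi=\Pi^*g .$$
By Lemma 1, we can choose $\gamma=\eta^m/K$ so that $1-2\eta\le\mathbb E_{\nu_j}[g\rho]\le1$ for every $j$. Then $|g|\le1/\gamma$ and $|\psi(x)|\le K\eta^{-m}\langle x\rangle^m$. Integration by parts gives
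$$\mathbb E_{\nu_j}\psi=\mathbb E_{\nu_j}\big[g\,\Pi[u_j]\big].$$

Let $j$ be heavy. By (5), $\Pi[u_j]$ is within $K\eta^{-m}\zeta$ of $\rho$ if $j$ is assigned to $\mathcal C$, and within the same distance of $0$ otherwise. The remaining components contribute at most $K\eta^{-m}\zeta$ to $\mathbb E_p\psi$. These constants do not depend on $\zeta$. So we can choose $\zeta=\eta^m/K$ such that $|\mathbb E_p\psi-w_{\mathcal C}|\le3\eta$.

Average $\psi$ over the second sample. If $n\ge K\eta^{-m}$, Chebyshev's inequality shows that all these averages are accurate to within $\eta$, with probability at least $1-\delta/2$. Their normalized positive parts $\hat w_{\mathcal C}$ satisfy $\sum_{\mathcal C}|\hat w_{\mathcal C}-w_{\mathcal C}|\le K\eta$.

*Density.* Pick one estimate in each class. It is within $2k\eta$ of every energy assigned to that class. Confine it as in (13), with $2k\eta$ in place of $\zeta$, to obtain $\tilde\nu_{\mathcal C}$. By Pinsker's inequality, $\tilde p=\sum_{\mathcal C}\hat w_{\mathcal C}\tilde\nu_{\mathcal C}$ satisfies $\|p-\tilde p\|_1\le K\sqrt\eta$.

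Output $\hat p=(1-\eta)\tilde p+\eta\phi$. Lemma 8 gives $D_{\rm KL}(p\|\hat p)\le K\eta^{1/3}$. Take $\eta=(\varepsilon/K)^3$, and take $N$ larger than both $N_\zeta/\zeta^2$ and the sample size needed for the weights. ∎

**Proof of Theorem 2.** *The model.* For dyadic $\zeta\le1$, put $w(\zeta)=N_\zeta/\sqrt n$. Whenever $w(\zeta)\le1$, apply Proposition 7 with $w=w(\zeta)$ and training time $n/N_\zeta$, and confine the outputs by (13). Together with $\phi$, this gives $O(k\log n)$ densities $\tilde\nu_i$.

Let $h_i$ be an orthonormal basis in $L^2(\tilde\nu_i)$ of the polynomials of degree at most $m_0r$. The total number of basis elements is $D\le K\log n$. For block-diagonal $A=(A_i)\succeq0$ of trace one, define
$$p_A=\sum_i\tilde\nu_i\,h_i^\top A_ih_i,\qquad q_A=(1-2\lambda)p_A+\lambda p_{I/D}+\lambda\phi,\qquad\lambda=\frac1{4\sqrt n}.$$

*Approximation.* The components with $w_j<w(1)$ have total weight at most $K/\sqrt n$. For any other $j$, let $\zeta_j$ be the smallest dyadic number with $w_j\ge w(\zeta_j)$. Then $w_j<w(\zeta_j/2)$, so $w_j\zeta_j^{m_0}\le K/\sqrt n$.

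For a suitable $i$, we have $\sqrt{\nu_j}=c\,e^{G}\sqrt{\tilde\nu_i}$, where $G$ is a polynomial with $0\le G\le\zeta_j\langle x\rangle^r$. The polynomial $P=\sum_{l<m_0}G^l/l!$ satisfies $0\le e^G-P\le G^{m_0}e^G$. Hence
$$\big\|\sqrt{\nu_j}-cP\sqrt{\tilde\nu_i}\big\|_2\le(\mathbb E_{\nu_j}G^{2m_0})^{1/2}\le K\zeta_j^{m_0}.$$
Normalizing and squaring gives a model density within $K\zeta_j^{m_0}$ of $\nu_j$ in $L^1$. Mix these densities with the weights $w_j$, using $\phi$ for the light components. This gives $A^*$ with $\|p-q_{A^*}\|_1\le K/\sqrt n$. By Lemma 8,
$$D_{\rm KL}(p\|q_{A^*})\le K\log^r(n)/\sqrt n .$$

*Optimization.* For laws $\mu,q$ with finite second moments and $t_0>0$, the de Bruijn identity [29, 25] states that
$$D_{\rm KL}(\mu_{t_0}\|q_{t_0})=\frac12\int_{t_0}^\infty\mathbb E_{\mu_t}|\nabla\log\mu_t-\nabla\log q_t|^2\,dt .$$
Take $\mu=\delta_x$ and $q=q_A$. The left side equals $-\frac d2\log(2\pi et_0)-\mathbb E\log q_{t_0}(x+W_{t_0})$. As $t_0\to0$, the last expectation tends to $\log q(x)$. Jensen's inequality gives the upper bound, and Fatou's lemma with $q\ge\lambda\phi$ gives the lower bound. Thus
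$$\widehat{\mathcal L}_{\rm DSM}(q_A)=-\frac1n\sum_i\log q_A(x_i)-\frac d2\log(2\pi e).$$
This is smooth and convex in $A$. The domain has squared Frobenius diameter at most $2$, so projected gradient flow has excess empirical loss at most $1/\tau$.

*Estimation.* We have $p_A\le Dp_{I/D}$ and $|\nabla_Ap_A|\le Dp_{I/D}$. So $\log(q_A/q_{A^*})$ is bounded in absolute value by $\log(D/\lambda)$ and is $(D/\lambda)$-Lipschitz in $A$. Apply Hoeffding's inequality on a net of mesh $\lambda^2/D$. With probability at least $1-\delta/2$, the empirical and population means of this log-ratio differ by at most $K\log^{5/2}(n)/\sqrt n$, uniformly in $A$.

Adding the three errors and using (2) proves the theorem. ∎

### A.5 Modes shift

**Proof of Theorem 4(a).** Draw $n$ samples and put $R=B\log(8nd/\delta)$. With probability at least $1-\delta/4$, every sample is within sup-norm distance $R$ of the center of its own component.

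Join samples at distance at most $2R$. Each connected cluster consists of all samples whose labels lie in some set $G\subset\{1,\dots,k\}$, and the centers in $G$ are within $4kR$ of each other. Discard the clusters with fewer than $\varepsilon n/(8k)$ points.

In each remaining cluster, move the origin to its first point. Its components are then $B'$-regular, with $B'=(10kR)^r$. Apply Theorem 1 to the other points, with accuracy $\varepsilon/4$ and failure probability $2^{-k-2}\delta$. Remove the auxiliary Gaussian. The output has at most $|G|$ components, because Lemma 6 returns at most one polynomial per true component.

The clusters depend on the data, so we use a union bound over the sets $G$ whose centers are within $4kR$ of each other. For a fixed $G$, condition on all labels and on the first sample with label in $G$. The other such samples are then i.i.d. from the normalized submixture, so Theorem 1 applies.

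Mix the outputs in proportion to the cluster sizes. With probability at least $1-\delta/4$, the empirical label frequencies are within $\varepsilon/8$ of the weights in $\ell_1$. The total variation error is then at most $\varepsilon$. Since $B'$ depends on $n$ only through $\log n$, a sample size $n=(dB/\varepsilon\delta)^m$ meets every requirement. ∎

**Proof of Theorem 4(b).** Work in one cluster after recentering. In the proof of Theorem 1, the weights are accurate to $K\eta$, and every heavy $j$ has a learned energy $\tilde U$ with $\|\tilde U-U_j\|\le K\eta$. It therefore suffices to simulate $\nu_j$ from $\tilde U$.

The entropy of $\nu_j$ is at most that of a Gaussian with the same second moments. So $\log Z_j=H(\nu_j)-\mathbb E_{\nu_j}U_j\le K$, and the uniform law on $[0,1]^d$ is at most $e^K\nu_j$.

Start the diffusion $dX_t=-\nabla U_j(X_t)\,dt+\sqrt2\,dW_t$ from this law. It does not explode, since its reversible measure is finite. Its law remains below $e^K\nu_j$, so its moments of order $m$ remain below $K$. By the Poincaré inequality, its law at time $T_1=K\log(2/\varepsilon)$ is within $\varepsilon/16$ of $\nu_j$ in total variation.

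Consider the Euler scheme with drift $-\nabla\tilde U$ and step $h$. By Girsanov's theorem with localization, as in [30], the KL divergence of the law of the diffusion relative to that of the scheme is at most
$$\frac14\int_0^{T_1}\mathbb E\big|\nabla U_j(X_t)-\nabla\tilde U(X_{h\lfloor t/h\rfloor})\big|^2dt\le KT_1(h+\eta^2).$$
The last inequality uses the moment bounds and $\mathbb E|X_t-X_{h\lfloor t/h\rfloor}|^4\le Kh^2$. Taking $h$ and $\eta$ equal to $\varepsilon^3/K$ and applying Pinsker's inequality completes the proof. ∎
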